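# On the Power of Randomization for Accelerating the Sinkhorn Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Sinkhorn algorithm and its accelerated variants access the Gibbs kernel $K=e^{-C/\eta}$ only through matrix-vector products. The Randkhorn algorithm of Lin, Ho and Jordan also flips a coin at each iteration. We ask whether randomization can itself be a source of acceleration, and we show that the gain can be exponential. For distributions with $n$ atoms and $R=\|C\|_\infty/\eta$, we give a randomized algorithm that reaches marginal error $\varepsilon$ with $\mathcal O(\log n\,\log^2R/\varepsilon^2)$ products with the single kernel $K$. At constant error, every deterministic algorithm needs $\Omega(\min\{n,R/\log n\})$ products. So does every randomized algorithm that, like Randkhorn, treats the atoms symmetrically. When $R=n$, we show that $\Theta(\log n)$ random bits are necessary and sufficient for a polylogarithmic number of products. In the same regime, every randomized algorithm needs $\Omega(\log n/\log\log n)$ products.

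## 1 Introduction

Entropic regularization turns the optimal transport (OT) problem into a matrix scaling problem [8]. Given a cost matrix $C$ and a parameter $\eta>0$, one rescales the rows and columns of $K=e^{-C/\eta}$ until they have prescribed sums. The Sinkhorn algorithm [22] does this using only products of $K$ and $K^\top$ with vectors, which is a main reason for its popularity. Its weakness is that it slows down as $\eta$ decreases.

We consider distributions with $n$ atoms and count the products needed to reach $\ell_1$ marginal error $\varepsilon$. Write $R=\|C\|_\infty/\eta$. The Sinkhorn algorithm needs $\mathcal O((R+\log n)/\varepsilon^2)$ products [2], a bound improved to $\widetilde{\mathcal O}(R/\varepsilon)$ in [10]. He [12] recently proved a spectral bound that is linear in the size of the optimal potentials, together with a lower bound for methods whose updates are bounded. Momentum gives $\widetilde{\mathcal O}(n^{1/3}(R/\varepsilon)^{2/3})$ products [16]; see [5] for recent work in this direction. The fastest algorithms in terms of arithmetic operations [1, 4, 7] read the entries of $K$, which takes $n$ products. Every worst-case bound on the number of products that we know of is polynomial in $R$ or in $n$, even for constant $\varepsilon$.

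Lin, Ho and Jordan [15] proposed a randomized acceleration, the *Randkhorn algorithm*. At each iteration, a fair coin decides whether the rows or the columns of an auxiliary sequence are updated. The accelerated algorithm in the journal version [16] no longer has this coin. This suggests the following question.

> Can randomization accelerate the Sinkhorn algorithm beyond every deterministic method? If so, what kind of randomness is needed, and how much?

Our answer draws on two other lines of work. The first is *annealing*, or $\varepsilon$-scaling, which starts from a large regularization parameter and lowers it gradually [21, 6, 17], in the spirit of cost scaling [11]. Annealing uses a different kernel at each temperature. Our lower bound shows that this access cannot be replaced cheaply by deterministic products with $K$. The second line is sketching with stable distributions, due to Indyk [13]. We use the geometric mean estimator of Li [14] for sums of fractional powers. A related use of noise as a temperature appears in perturbed optimizers [3]. For the matrix-vector query model in general, see [23, 9].

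Our contributions are as follows.

1. We introduce the *Stablekhorn algorithm*, which multiplies the scaling vectors by heavy-tailed noise and reduces the noise in stages. It uses $\mathcal O(\log n\,\log^2R/\varepsilon^2)$ products, for arbitrary positive marginals (Theorem 3.5).

2. We show that deterministic algorithms need $\Omega(\min\{n,R/\log n\})$ products. The same holds for symmetric randomized algorithms such as Randkhorn, however many coins they flip (Theorem 4.2). We also bound the required number of random bits from both sides (Theorems 4.2 and 4.3).

3. We prove a nearly logarithmic lower bound for all randomized algorithms (Theorem 5.3).

For $R=n$ and $\varepsilon=1/10$, the numbers of products are the following.

| Algorithms | Lower bound | Upper bound |
|---|---|---|
| Deterministic or symmetric | $\Omega(n/\log n)$ | $\mathcal O(n)$, by Sinkhorn |
| $b$ random bits | $\Omega(n/(2^b+\log n))$ | $\mathcal O(\log^3n)$ for some $b=(2+o(1))\log_2n$ |
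| Unrestricted | $\Omega(\log n/\log\log n)$ | $\mathcal O(\log^3n)$ |

These results concern the regularized problem at a prescribed $\eta$. Our upper bound improves on the Sinkhorn bound once $R$ exceeds $1/\varepsilon$ by a polylogarithmic factor. It does not improve the complexity of approximating the unregularized OT cost, where one chooses $R\approx\log(n)/\varepsilon$.

**Organization.** Section 2 defines the model and collects basic identities. Section 3 presents and analyzes the Stablekhorn algorithm. Section 4 treats limited randomness, and Section 5 treats unlimited randomness. Section 6 lists open problems. One proof is deferred to Appendix A.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\circ$ for the entrywise product. Exponentials, logarithms, quotients and inequalities of vectors and matrices are entrywise. For a nonnegative matrix $X$, its total mass is $|X|=\sum_{ij}X_{ij}$, and
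$$\mathrm{KL}(X|Y)=\sum_{ij}X_{ij}\log(X_{ij}/Y_{ij})-|X|+|Y|\ \ge 0 .$$
The symbols $c_1,c_2$ denote universal constants, which we do not optimize. The notation $\widetilde{\mathcal O}$ hides logarithmic factors.

## 2 Problem Setup

We first state the computational problem, and then relate the kernel $K$ to the kernels at higher temperatures.

### 2.1 Entropic regularized OT with a black-box kernel

Let $n\ge2$, let $r,l\in\mathbb R^n$ be positive probability vectors, and let $C\in\mathbb R_+^{n\times n}$. The regularized OT problem is
$$\min_{X\ge0}\ \langle C,X\rangle+\eta\sum_{ij}X_{ij}\log X_{ij}\qquad\text{s.t. } X\mathbf 1=r,\ X^\top\mathbf 1=l .$$
Its solution has the form $B(z)=\mathrm{diag}(e^u)K\,\mathrm{diag}(e^v)$ with $z=(u,v)\in\mathbb R^{2n}$. For $\varepsilon\in(0,1)$, we call $z$ an *$\varepsilon$-scaling* if
$$\mathrm{err}(z):=\|B(z)\mathbf 1-r\|_1+\|B(z)^\top\mathbf 1-l\|_1\le\varepsilon .$$
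This is the stopping criterion of [2, 10, 16]. From now on, $R\ge2$ is a known upper bound on $\|C\|_\infty/\eta$, so $K$ belongs to $\mathcal K(n,R):=[e^{-R},1]^{n\times n}$.

An algorithm knows $n,R,r,l,\varepsilon$ and draws a random seed. It learns about $K$ only through *products* $Kx$ or $K^\top x$, for adaptively chosen $x\in\mathbb R^n$. Its queries and output are arbitrary measurable functions of the seed and the earlier answers, defined for all possible answers. Arithmetic is exact. The algorithm *solves the problem with $k$ products* if it never makes more than $k$ products and, for every $K\in\mathcal K(n,R)$, returns an $\varepsilon$-scaling with probability at least $1/2$.

### 2.2 Some key properties

Let $\mu=(r,l)$ and equip $\mathbb R^{2n}$ with the inner product $\langle z,z'\rangle_\mu=\sum_a\mu_az_az'_a$. For a matrix $X$, define its relative marginals and their error by
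$$\rho(X)=\big(X\mathbf 1/r,\ X^\top\mathbf 1/l\big),\qquad g(X)=\rho(X)-\mathbf 1 .$$
Since $\|\mathbf 1\|_\mu^2=2$, we have
$$\langle\rho(X),z\rangle_\mu=\sum_{ij}X_{ij}(u_i+v_j),\qquad \mathrm{err}(z)^2\le2\|g(B(z))\|_\mu^2. \tag{1}$$
For a *temperature* $\tau\ge1$, set
$$B_\tau(z)_{ij}=\big(e^{u_i}K_{ij}e^{v_j}\big)^{1/\tau},\qquad f_\tau(z)=\tau|B_\tau(z)|-\langle\mathbf 1,z\rangle_\mu .$$
The function $f_\tau$ is convex, and $f_1$ is the usual dual objective. We abbreviate $\rho_\tau(z)=\rho(B_\tau(z))$ and $g_\tau(z)=g(B_\tau(z))$. By (1), $g_\tau$ is the gradient of $f_\tau$ for the weighted inner product.

**Lemma 2.1.** *For every $X\ge0$ and all $z,z'$,*
$$\tau\,\mathrm{KL}(X|B_\tau(z'))-\tau\,\mathrm{KL}(X|B_\tau(z))=f_\tau(z')-f_\tau(z)-\langle g(X),z'-z\rangle_\mu, \tag{2}$$
$$\tau\,\mathrm{KL}(B_\tau(z)|B_\tau(z'))\le\langle g_\tau(z')-g_\tau(z),z'-z\rangle_\mu. \tag{3}$$

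*Proof.* By (1), the left side of (2) is $-\langle\rho(X),z'-z\rangle_\mu+\tau|B_\tau(z')|-\tau|B_\tau(z)|$, which equals the right side. For (3), take $X=B_\tau(z)$ in (2), add the same identity with $z$ and $z'$ exchanged, and drop one nonnegative divergence. □

Halving the temperature squares every entry of $B_\tau(z)$. The next lemma bounds the effect on the divergence.

**Lemma 2.2.** *If $X\ge0$, $|X|\le5/2$ and $Y>0$, then*
$$\mathrm{KL}(X|Y\circ Y)\le2\,\mathrm{KL}(X|Y)+|Y\circ Y|+5\log n+1 .$$

*Proof.* Expanding the definitions gives
$$\mathrm{KL}(X|Y\circ Y)-2\,\mathrm{KL}(X|Y)=|X|-\sum_{ij}X_{ij}\log X_{ij}+|Y\circ Y|-2|Y| .$$
Since $\mathrm{KL}(X|n^{-2}\mathbf 1\mathbf 1^\top)\ge0$, the first two terms on the right sum to at most $2|X|\log n+1$. □

Finally, we estimate $\rho_\tau(z)$ from products with $K$. Let $S$ be the positive stable variable with $\mathbb E e^{-\lambda S}=e^{-\lambda^{1/\tau}}$ for $\lambda\ge0$. For $\tau=1$ it is the constant $1$. Its moments are (see [14, Lemma 1])
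$$\mathbb E S^\lambda=\Gamma(1-\lambda\tau)/\Gamma(1-\lambda),\qquad\lambda<1/\tau. \tag{4}$$
Draw $S^1,S^2,S^3\in\mathbb R^n$ with independent entries distributed as $S$. Put $\gamma_\tau=\Gamma(2/3)^3/\Gamma(1-\frac1{3\tau})^3$, and for $i,j\in[n]$ define
$$\hat\rho_i=\frac1{\gamma_\tau r_i}\prod_{\nu=1}^3\Big[e^{u_i}\big(K(e^v\circ S^\nu)\big)_i\Big]^{\frac1{3\tau}},\qquad
\hat\rho_{n+j}=\frac1{\gamma_\tau l_j}\prod_{\nu=1}^3\Big[e^{v_j}\big(K^\top(e^u\circ S^\nu)\big)_j\Big]^{\frac1{3\tau}}. \tag{5}$$
This is Li's geometric mean estimator, applied to all rows and columns at once. It costs six products.

**Lemma 2.3.** *For each $a\in[2n]$ we have $\hat\rho_a=\rho_\tau(z)_a\,\xi_a$, where $\xi_a>0$ satisfies*
$$\mathbb E\xi_a=1,\qquad\mathbb E\xi_a^2\le4,\qquad\mathbb E\xi_a^{-4}\le100 .$$
*If $\tau=1$, then $\xi_a=1$.*

*Proof.* For $y\ge0$, comparing Laplace transforms shows that $\sum_jy_jS_j^\nu$ has the law of $(\sum_jy_j^{1/\tau})^\tau S$. Hence $\gamma_\tau\xi_a$ is a product of three independent copies of $S^{1/(3\tau)}$. By (4),
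$$\mathbb E\xi_a^q=\gamma_\tau^{-q}\Big(\Gamma\big(1-\tfrac q3\big)\big/\Gamma\big(1-\tfrac q{3\tau}\big)\Big)^3,\qquad q<3 .$$
For $q=1$ this equals $1$. Log-convexity gives $\Gamma(1-\frac1{3\tau})^2\le\Gamma(1-\frac2{3\tau})$, so $\mathbb E\xi_a^2\le(\Gamma(1/3)/\Gamma(2/3)^2)^3<4$. Finally, $\gamma_\tau\le\Gamma(2/3)^3<2.49$, $\Gamma(7/3)<1.2$, and $\Gamma>0.88$ on $(0,\infty)$. Therefore $\mathbb E\xi_a^{-4}\le2.49^4(1.2/0.88)^3<100$. □

The variables $\xi_a$ may be strongly dependent. We will use only their individual laws.

## 3 Stablekhorn: A Sinkhorn Algorithm with Stable Noise

At temperature $\tau$, a Sinkhorn step adds $-\tau\log\rho_\tau(z)$ to one block of $z$. Algorithm 1 replaces $-\log\rho$ by the damped linearization $(\mathbf 1-\rho)/4$ and updates both blocks together. The step is then linear in $\rho$, so the estimator (5) makes it unbiased.

> **Algorithm 1:** STABLEKHORN$(K,r,l,R,T)$
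>
> **Input:** $L=\lceil\log_2R\rceil$ and $z=2^L(\log r,\log l)$.
>
> **for** $s=L,L-1,\dots,0$ **do**
>
> - **Step 1:** Set $\tau=2^s$ and draw $N$ uniformly from $[T]$.
> - **Step 2:** Repeat $N$ times: compute $\hat\rho$ by (5) with fresh noise, and set $z\leftarrow z+\frac\tau4(\mathbf 1-\hat\rho)$.
>
> **end for**
>
> **Output:** $z$.

The analysis has two difficulties. First, $f_\tau$ is not globally smooth, and the estimates have constant relative error. Second, a stage need not come close to the minimizer of $f_\tau$. We therefore pass from each stage to the next a matrix $X$ that is nearly feasible and has bounded expected divergence from the current iterate. Its squared marginal error may grow only additively. Losing a constant factor per stage would cost a power of $R$.

### 3.1 Technical lemmas

Fix a stage with temperature $\tau$ and random starting point $z^0$. Let $z^1,z^2,\dots$ be the iterates of Step 2, continued indefinitely, so that the stage returns $z^N$. For the analysis only, we also define the noise-free sequence
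$$w^0=z^0,\qquad w^{t+1}=w^t-\tfrac\tau4g^t,\qquad g^t:=g_\tau(w^t).$$
We first show that a single step bounds the relative marginals, whatever they were before.

**Lemma 3.1.** *In every stage and for every $a\in[2n]$,*
$$\rho_\tau(w^t)_a\le5/2\quad(t\ge1),\qquad\mathbb E\big[\rho_\tau(z^t)_a^2\big]\le4000\quad(t\ge0).$$
*In particular, $\mathbb E|B_\tau(z^t)|\le64$.*

*Proof.* Let $\rho=\rho_\tau(z)$ and $z^+=z+\frac\tau4(\mathbf 1-\rho\circ\xi)$ for some $\xi>0$. The step multiplies the entry $(i,j)$ of $B_\tau(z)$ by
$$\exp\big(\tfrac12-\tfrac14\rho_i\xi_i-\tfrac14\rho_{n+j}\xi_{n+j}\big).$$
Drop one of the two negative terms and sum over a row or a column. Since $ye^{-y}\le1/e$, we get
$$\rho_\tau(z^+)_a\le e^{1/2}\rho_ae^{-\rho_a\xi_a/4}\le\frac{4e^{-1/2}}{\xi_a}\le\frac5{2\xi_a}.$$
Taking $\xi=\mathbf 1$ gives the first bound. Lemma 2.3 gives $\mathbb E[\rho_\tau(z^t)_a^4]\le100(5/2)^4\le4000$ for $t\ge1$, which implies the second bound for $t\ge1$.

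It remains to treat $t=0$. In the first stage, $B_\tau(z^0)_{ij}=r_il_jK_{ij}^{1/\tau}$, so $\rho_\tau(z^0)\le\mathbf 1$. In a later stage, $z^0$ results from at least one step at temperature $2\tau$, so $\mathbb E[\rho_{2\tau}(z^0)_a^4]\le4000$. A sum of squares of nonnegative numbers is at most the square of their sum. Hence $\rho_\tau(z^0)_a\le\mu_a\rho_{2\tau}(z^0)_a^2\le\rho_{2\tau}(z^0)_a^2$, as required.

The last statement follows from $|B_\tau(z)|=\sum_{i\le n}r_i\rho_\tau(z)_i$. □

The next lemma is the main estimate. The coefficient of $\|g(X)\|_\mu^2$ in it is exactly one.

**Lemma 3.2.** *For every $X\ge0$ with $\rho(X)\le\frac52\mathbf 1$,*
$$\frac1T\sum_{t=1}^T\|g^t\|_\mu^2\le\|g(X)\|_\mu^2+\frac{8\,\mathrm{KL}(X|B_\tau(z^0))+2|B_\tau(z^0)|+32}T .$$

*Proof.* Write $Q=\sum_{t=1}^T\|g^t\|_\mu^2$ and $D_t=\mathrm{KL}(X|B_\tau(w^t))$. We claim that
$$f_\tau(w^1)-f_\tau(w^{T+1})\ge\tfrac\tau4(Q-6), \tag{6}$$
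$$D_1\le D_0+\tfrac14|B_\tau(z^0)|+\tfrac52. \tag{7}$$
By (2) and $D_{T+1}\ge0$,
$$f_\tau(w^1)-f_\tau(w^{T+1})\le\tau D_1+\frac\tau4\sum_{t=1}^T\langle g(X),g^t\rangle_\mu\le\tau D_1+\frac\tau8\big(T\|g(X)\|_\mu^2+Q\big).$$
Together with (6), this gives $Q\le T\|g(X)\|_\mu^2+8D_1+12$. The lemma now follows from (7).

**Proof of claim (6):** The set $\{z:\rho_\tau(z)\le\frac52\mathbf 1\}$ is convex, and it contains $w^t$ for all $t\ge1$. On this set, the second derivative of $f_\tau$ in a direction $d$ is
$$\frac1\tau\sum_{ij}B_\tau(z)_{ij}(d_i+d_{n+j})^2\le\frac2\tau\sum_a\mu_a\rho_\tau(z)_ad_a^2\le\frac5\tau\|d\|_\mu^2 .$$
Integrating the Hessian from $w^t$ to $w^{t+1}$ gives $g^{t+1}=g^t-A_tg^t$ for $t\ge1$. Here $A_t$ is self-adjoint for the weighted inner product, with spectrum in $[0,5/4]$. Consequently,
$$\|g^t\|_\mu^2-\|g^{t+1}\|_\mu^2=\langle(2A_t-A_t^2)g^t,g^t\rangle_\mu\ge\tfrac34\langle A_tg^t,g^t\rangle_\mu .$$
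The entries of $g^1$ lie in $[-1,3/2]$, so $\sum_{t=1}^T\langle A_tg^t,g^t\rangle_\mu\le\frac43\|g^1\|_\mu^2\le6$. By convexity,
$$f_\tau(w^t)-f_\tau(w^{t+1})\ge\tfrac\tau4\langle g^{t+1},g^t\rangle_\mu=\tfrac\tau4\big(\|g^t\|_\mu^2-\langle A_tg^t,g^t\rangle_\mu\big).$$
Summing over $t\in[T]$ proves (6).

**Proof of claim (7):** By (1),
$$D_1-D_0=\tfrac14\langle\rho(X),g^0\rangle_\mu+|B_\tau(w^1)|-|B_\tau(z^0)| .$$
Here $\langle\rho(X),g^0\rangle_\mu\le\frac52\langle\mathbf 1,\rho_\tau(z^0)\rangle_\mu=5|B_\tau(z^0)|$. Also $|B_\tau(w^1)|\le5/2$ by Lemma 3.1. □

We now compare the noisy sequence with the noise-free one.

**Lemma 3.3.** *In every stage, $\mathbb E\,\mathrm{KL}(B_\tau(w^N)|B_\tau(z^N))\le c_1$.*

*Proof.* Let $\hat g^t=\hat\rho-\mathbf 1$ be the estimate computed at $z^t$, and let $d^t=z^t-w^t$. By Lemmas 2.3 and 3.1, $\mathbb E\|\hat g^t-g^t\|_\mu^2\le V$ for a universal constant $V$ and all $t\ge0$. Given the past, $d^t$ and $g^t$ are determined, and $\hat g^t$ has mean $g_\tau(z^t)$. Using (3), we obtain
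$$\begin{aligned}\mathbb E\|d^{t+1}\|_\mu^2&\le\mathbb E\|d^t\|_\mu^2-\tfrac\tau2\,\mathbb E\langle g_\tau(z^t)-g^t,d^t\rangle_\mu+\tfrac{\tau^2}{16}V\\&\le\mathbb E\|d^t\|_\mu^2-\tfrac{\tau^2}2\,\mathbb E\,\mathrm{KL}(B_\tau(w^t)|B_\tau(z^t))+\tfrac{\tau^2}{16}V .\end{aligned}$$
Sum over $t=0,\dots,T$ and use $d^0=0$. The expected divergences add up to at most $(T+1)V/8$. Since $N$ is uniform on $[T]$ and independent of both sequences, the lemma holds with $c_1=V/4$. □

### 3.2 Main results

**Theorem 3.4.** *For every $K\in\mathcal K(n,R)$ and every integer $T\ge1$, the output of Algorithm 1 satisfies*
$$\mathbb E\big[\mathrm{err}(z)^2\big]\le2\,\mathbb E\|g(B(z))\|_\mu^2\le\frac{2c_2(L+1)\log n}T .$$

*Proof.* Let $X_{L+1}=rl^\top$. For $0\le s\le L$, let $X_s$ be the matrix $B_\tau(w^N)$ of the stage with $\tau=2^s$. By Lemma 3.1, all these matrices satisfy $\rho(X_s)\le\frac52\mathbf 1$, and hence $|X_s|\le5/2$.

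At the starting point $z^0$ of stage $s$, we have
$$\mathbb E\,\mathrm{KL}(X_{s+1}|B_\tau(z^0))\le2c_1+65+5\log n. \tag{8}$$
Indeed, for $s=L$ we have $B_\tau(z^0)_{ij}=r_il_jK_{ij}^{1/\tau}$, so the divergence is at most $R/\tau\le1$. For $s<L$, apply Lemma 2.2 with $Y=B_{2\tau}(z^0)$. Lemma 3.3 for the previous stage gives $\mathbb E\,\mathrm{KL}(X_{s+1}|Y)\le c_1$, and Lemma 3.1 gives $\mathbb E|Y\circ Y|\le64$.

Now apply Lemma 3.2 with $X=X_{s+1}$ and take expectations. Its left side becomes $\mathbb E\|g(X_s)\|_\mu^2$. By (8) and Lemma 3.1,
$$\mathbb E\|g(X_s)\|_\mu^2\le\mathbb E\|g(X_{s+1})\|_\mu^2+\frac{c_2\log n}T .$$
Since $g(X_{L+1})=0$, it follows that $\mathbb E\|g(X_0)\|_\mu^2\le c_2(L+1)\log(n)/T$.

The last stage has $\tau=1$, so it is free of noise and $z^t=w^t$ throughout. Thus $X_0=B(z)$ for the output $z$, and (1) completes the proof. □

**Theorem 3.5.** *Let $T=\lceil20c_2(L+1)\log(n)/\varepsilon^2\rceil$. For every $K\in\mathcal K(n,R)$, Algorithm 1 returns an $\varepsilon$-scaling with probability at least $9/10$. It uses*
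$$\mathcal O\left(\frac{\log n\,\log^2R}{\varepsilon^2}\right)$$
*products, and $\mathcal O(n)$ further operations and random samples per product.*

*Proof.* Markov's inequality and Theorem 3.4 give the probability. There are at most $(L+1)T$ steps, with six products each. □

Two more products compute $\mathrm{err}(z)$, so the failure probability can be reduced by repetition. Every query is a positive vector, so all products can be evaluated in the log domain without cancellation. This matters in an implementation, because $\log S$ has order $\tau$.

## 4 Algorithms with Limited Randomness

The lower bounds in this section and the next use uniform marginals $r=l=\mathbf 1/n$. An algorithm *uses $b$ random bits* if its seed takes at most $2^b$ values. The case $b=0$ covers all deterministic algorithms.

We call an algorithm *symmetric* if the following holds for every seed. Whenever it requests $Kx$, we have $x_j=x_{j'}$ for any two columns $j,j'$ that received equal values in every earlier product with $K^\top$. The same is required with rows and columns exchanged.

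A symmetric algorithm may use unlimited randomness, and it may choose step sizes, momentum and blocks from global information. Sinkhorn, Randkhorn and accelerated gradient descent on the dual are symmetric, since they apply one rule to all coordinates of a block.

### 4.1 Technical lemmas

We construct a resisting oracle in the sense of [19]. It gives up a few rows and columns to make the first product useless. Put $\sigma=1/(4n^2)$. Let $p=2^b$ for algorithms with $b$ random bits, and $p=1$ for symmetric algorithms.

**Lemma 4.1.** *Let $p<m\le n$. Let $\mathcal A$ be an algorithm of either type that makes at most $k\ge1$ products with an $m\times m$ matrix. There are a set $J\subset[m]$ of size $m-p$ and a map $\Phi:[0,1]^{J\times J}\to[0,1]^{m\times m}$ with the following properties.*

1. *The $J\times J$ block of $\Phi(H)$ is $\sigma H$, and all other entries lie in $[1/4,3/4]$.*
2. *An algorithm of the same type, with the same seed and at most $k-1$ products with $H$, computes the output of $\mathcal A$ on $\Phi(H)$.*

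*Proof.* As the seed varies, the first query vector stays in a fixed subspace $U$ of dimension $p$. In the symmetric case, $U$ is spanned by $\mathbf 1$. Take an $m\times p$ basis matrix of $U$, and choose a set $P$ of $p$ rows whose determinant is largest in absolute value. Let $J=[m]\setminus P$. By Cramer's rule, there is a matrix $W$ with entries in $[-1,1]$ such that $x_J=Wx_P$ for all $x\in U$.

Define the matrix $\Pi$ by $\Pi x=x_J-Wx_P$. Let $K_0$ be zero on $J\times J$ and $1/2$ elsewhere, and set
$$\Phi(H)=K_0+\sigma\,\Pi^\top H\,\Pi .$$
The matrix $\Pi^\top H\Pi$ equals $H$ on $J\times J$, and its entries are at most $n^2$ in absolute value. This proves the first property.

Since $\Pi$ vanishes on $U$, the answer to the first query does not depend on $H$. Each later query $x$ needs one product of $H$ or $H^\top$ with $\Pi x$. This gives the simulation.

It remains to check that the simulation preserves symmetry. In that case $P$ is a single index, $\Pi x=x_J-x_P\mathbf 1$, and
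$$(\Phi(H)x)_i=x_P/2+\sigma(H\Pi x)_i\qquad(i\in J).$$
Thus two rows of $J$ with equal answers from $H$ also have equal answers from $\Phi(H)$. The next vector $y$ that $\mathcal A$ submits to $\Phi(H)^\top$ agrees on these rows, and so does $\Pi y$. The argument for columns is the same. □

### 4.2 Main results

**Theorem 4.2.** *Let $\varepsilon\le1/10$. If an algorithm with $b$ random bits solves the problem with $k$ products, then*
$$k>\min\left\{\frac n{2^{b+2}},\ \frac{R-\log9}{\log(4n^2)}\right\}.$$
*A symmetric algorithm obeys this bound with $b=0$, regardless of its number of random bits.*

*Proof.* Suppose that $kp\le n/4$ and $\sigma^k/9\ge e^{-R}$. Apply Lemma 4.1 $k$ times, and take the innermost matrix to be $h\mathbf 1\mathbf 1^\top$ with $h\in\{1,1/3,1/9\}$. We obtain three matrices $K_h$ with entries in $[\sigma^k/9,1]$, so they belong to $\mathcal K(n,R)$. They equal $\sigma^kh$ on a common block $J\times J$, where $J$ has at least $3n/4$ elements. The final simulation makes no products. Hence, for each seed, the output $z$ is the same on all three matrices.

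If $z$ is an $\varepsilon$-scaling, the mass of $B(z)$ on $J\times J$ is at most $1+\varepsilon\le1.1$. It is also at least the mass of the rows in $J$ minus the mass of the columns outside $J$. This difference is at least $\frac34-\frac14-\varepsilon\ge0.4$.

For fixed $z$ the mass on $J\times J$ is proportional to $h$, and $1.1/0.4<3$. So each seed succeeds on at most one $K_h$. On one of the three matrices the success probability is therefore at most $1/3$, a contradiction. □

At $\varepsilon=1/10$ and for $\log n\le R\le n$, the plain Sinkhorn algorithm is thus optimal among deterministic and symmetric algorithms, up to a factor $\mathcal O(\log n)$.

Theorem 4.2 also explains why we compare with [16] rather than with the iteration bound of [15, Theorem 3.3]. That bound contains a factor $\sqrt\eta$. It tends to one when $C$ and $\eta$ are multiplied by a common small constant, although $K$ is unchanged, so it cannot hold as stated.

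In the other direction, a small number of bits is enough.

**Theorem 4.3.** *For all $n,R,\varepsilon$ and positive marginals $r,l$, there is an algorithm that solves the problem with $k=\mathcal O(\log n\,\log^2R/\varepsilon^2)$ products and $2\log_2n+\mathcal O(\log k)$ random bits.*

The proof, given in Appendix A, adapts Newman's argument [20] and is not constructive. For $R=n$ and $\varepsilon=1/10$, Theorems 4.2 and 4.3 show that a polylogarithmic number of products requires $(1-o(1))\log_2n$ bits and is attained with $(2+o(1))\log_2n$ bits. This is less than Randkhorn's budget of one bit per iteration. What matters is that the bits are used to distinguish between atoms.

## 5 Algorithms with Unlimited Randomness

The hard instances of Section 4 have only a few exceptional rows, and an unrestricted algorithm can find them by reading a random column. We therefore place many independent copies at each level of the construction. The proof is a round elimination argument in the style of [18].

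Fix $k\ge1$, put $q=2100k^2$, and assume $n\ge q^k$. In this section $\sigma=1/(20kn^2)$. Let $n_t=q^t$ for $0\le t<k$, and $n_k=n$. For $t\in[k]$, choose integers $M_t,m_t$ with
$$n_t=M_tn_{t-1}+m_t,\qquad20k\,n_{t-1}\le m_t<(20k+1)n_{t-1}.$$
We define distributions $\mathcal D_t$ on $n_t\times n_t$ matrices with marked entries, called *leaves*.

- Under $\mathcal D_0$, the only entry is a leaf, and it is uniform on $\{1,4^{-1},\dots,4^{-4}\}$.
- To sample from $\mathcal D_t$, draw $H_1,\dots,H_{M_t}$ independently from $\mathcal D_{t-1}$. Form the block-diagonal matrix with blocks $\sigma H_1,\dots,\sigma H_{M_t}$, keeping their leaves. Append $m_t$ *border* rows and $m_t$ border columns, filled with independent uniform entries from $[0,1]$. Finally, permute the rows and the columns independently and uniformly.

Each $\mathcal D_t$ is invariant under transposition. The leaves lie in distinct rows and columns. An entry that lies in both a leaf row and a leaf column is zero unless it is a leaf. Since $m_t/n_t\le1/(100k)$, a sample from $\mathcal D_k$ has at least $0.99n$ leaves. Each of them has value at least $\kappa:=\sigma^k/256$.

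### 5.1 Technical lemmas

Consider an algorithm that makes products with $G\sim\mathcal D_t$ and outputs $(u,v)$. Its *score* is the probability that $G_{ij}e^{u_i+v_j}\in[1/2,3/2]$ for a uniformly random leaf $(i,j)$. Let $\pi_t$ be the supremum of the scores on $\mathcal D_t$ achievable with $t$ products.

**Lemma 5.1.** *We have $\pi_k\le3/10$.*

*Proof.* Any output suits at most one of the five values in $\mathcal D_0$, so $\pi_0\le1/5$. It suffices to show that $\pi_t\le\pi_{t-1}+1/(10k)$.

Let $\mathcal A$ make $t$ products on $\mathcal D_t$. By fixing its seed, and transposing if needed, we may assume that it is deterministic and that its first product is $Gx$ for a fixed $x$. The blocks are exchangeable, so its score is unchanged if the random leaf is drawn from the first block.

Given access to $H\sim\mathcal D_{t-1}$, set $H_1=H$ and sample the rest of $G$. Let $I$ and $J$ be the rows and columns of the first block, and let $P$ be the set of border columns. Let $j^*$ maximize $|x_j|$ over $J\cup P$, with ties broken by the smallest index. Given $J\cup P$, the set $J$ is a uniformly random subset of size $n_{t-1}$. Hence $j^*\in J$ with probability at most $1/(20k)$. In that case we give up.

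Otherwise, put $y=x_J/x_{j^*}$, or $y=0$ if $x_{j^*}=0$. Then $\|y\|_\infty\le1$ and $x_J=x_{j^*}y$. Obtain $G'$ from $G$ by subtracting $\sigma Hy$ from the entries in $I\times\{j^*\}$. For any vector $x'$, the only part of $G'x'$ that depends on $H$ is
$$\sigma H(x'_J-x'_{j^*}y),$$
placed in the rows $I$. This vanishes for $x'=x$. Likewise, $G'^\top x'$ can be computed from $H^\top x'_I$. We can therefore run $\mathcal A$ on $G'$ using $t-1$ products with $H$. If it returns $(u,v)$, we return $(u_I+(\log\sigma)\mathbf 1,\ v_J)$.

Condition on everything except the entries of $G$ in $I\times\{j^*\}$. These are at most $n$ independent uniform variables on $[0,1]$, and passing to $G'$ shifts each by at most $\sigma n$. The conditional laws of $G$ and $G'$ are thus within total variation distance $\sigma n^2=1/(20k)$, and the leaves are unchanged. Our score is therefore at least the score of $\mathcal A$ minus $1/(10k)$. □

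We next turn $G\sim\mathcal D_k$ into a positive kernel. Let $\delta=\kappa/(200n)^2$ and $K=(G+\delta\mathbf 1\mathbf 1^\top)/2$.

**Lemma 5.2.** *If $(u,v)$ is a $\frac1{10}$-scaling of $K$, then at least $70\%$ of the leaves $(i,j)$ satisfy $\frac n2G_{ij}e^{u_i+v_j}\in[1/2,3/2]$.*

*Proof.* Write $B=B(u,v)=Y+F$, where $Y_{ij}=G_{ij}e^{u_i+v_j}/2$ and $F_{ij}=\delta e^{u_i+v_j}/2$. Note that $|B|\le2$. For a leaf $(i,j)$ we have $F_{ij}\le(\delta/\kappa)Y_{ij}\le2\delta/\kappa$. Since $F$ has rank one,
$$(F\mathbf 1)_i\,(F^\top\mathbf 1)_j=F_{ij}|F|\le4\delta/\kappa=(100n)^{-2}.$$
So one of the two factors on the left is at most $1/(100n)$. If it is the first, then
$$\Big|Y_{ij}-\frac1n\Big|\le\Big|(B\mathbf 1)_i-\frac1n\Big|+\frac1{100n}+\sum_{j'\text{ not a leaf column}}B_{ij'} .$$
If it is the second, the analogous bound holds for column $j$.

Sum these bounds over all leaves. The columns without a leaf have total mass at most $0.01$ plus their own marginal errors, and the same holds for rows. Each marginal error is counted at most once, so
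$$\sum_{\text{leaves}}|Y_{ij}-1/n|\le0.1+0.01+0.02=0.13 .$$
Hence at most $0.26n$ leaves have $|nY_{ij}-1|>1/2$. There are at least $0.99n$ leaves, which proves the lemma. □

### 5.2 Main results

**Theorem 5.3.** *Let $\varepsilon\le1/10$ and $k\ge1$. If $n\ge(2100k^2)^k$ and $R\ge8k\log n$, then no randomized algorithm solves the problem with $k$ products. In particular, for $R\ge\log^2n$, every algorithm needs $\Omega(\log n/\log\log n)$ products.*

*Proof.* The entries of $K$ lie in $[\delta/2,1]$, and
$$\log(2/\delta)=\log\big(512(200n)^2\big)+k\log(20kn^2)\le5\log n+3k\log n\le R .$$
So $K\in\mathcal K(n,R)$. A product with $K$ can be computed from one product with $G$. Suppose an algorithm solves the problem with $k$ products, and add $\log(n/2)$ to every coordinate of its output $u$. By Lemma 5.2, the resulting algorithm has score at least $0.5\cdot0.7>0.3$. This contradicts Lemma 5.1.

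For the last statement, take $k=\lfloor\log n/(3\log\log n)\rfloor$ with $n$ large. □

## 6 Conclusion

At fixed marginal error, randomization reduces the number of kernel products from nearly linear in $\min\{n,R\}$ to polylogarithmic in $n$ and $R$. A coin shared by all atoms, as in Randkhorn, cannot achieve this. Independent stable noise on the atoms does, because it makes a single kernel behave on average like the kernel at any higher temperature.

Several questions remain open. For $R=n$, the randomized complexity lies between $\log n/\log\log n$ and $\log^3n$. We do not know whether a bound polynomial in $\log n$ and $1/\varepsilon$ can hold with no dependence on $R$, or whether the factor $\varepsilon^{-2}$ is necessary. The leading constant in the number of random bits lies between one and two, and an explicit generator would be of interest. Finally, our constants are large, and we have not evaluated the algorithm experimentally.

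## A Technical Proofs

### A.1 Proof of Theorem 4.3

Run Algorithm 1 with the value of $T$ that Theorem 3.5 prescribes for tolerance $\varepsilon/2$. Let $M=(L+1)T$ be the bound on the number of steps, and let $k=6M$. Let $\omega$ collect all the random choices. Its law does not depend on $K$.

Put $\Lambda=1280nM$. Call $\omega$ *good for $K$* if the output is an $\varepsilon/2$-scaling and every coordinate of every estimate $\hat\rho$ is at most $\Lambda$. Each such coordinate has mean at most $64$, by Lemmas 2.3 and 3.1. Markov's inequality and a union bound show that $\omega$ is good with probability at least $9/10-128nM/\Lambda=4/5$.

We first show that a good $\omega$ also works for nearby kernels. Let $\delta=\frac\varepsilon{12}(1+\Lambda)^{-M}$, and suppose that $|\log K_{ij}-\log K'_{ij}|\le\delta$ for all $i,j$. Run the algorithm on $K$ and $K'$ with the same $\omega$, good for $K$. Denote the iterates by $z$ and $z'$, and set $\Delta=\delta+2\|z-z'\|_\infty$. Initially $\Delta=\delta$.

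By (5), corresponding coordinates of the two estimates differ by a factor of at most $e^{\Delta/\tau}$. As long as $\Delta\le1$, they therefore differ by at most $2\Lambda\Delta/\tau$, and one step multiplies $\Delta$ by at most $1+\Lambda$. By induction, $\Delta\le\varepsilon/12$ throughout. The two final scaled matrices differ in entrywise $\ell_1$-norm by at most $2\Delta|B(z)|\le3\Delta$. So the marginal error for $K'$ is at most $\varepsilon/2+6\Delta\le\varepsilon$.

Now take a grid of spacing $\delta$ for the entries of $\log K$. It contains at most $(1+R/\delta)^{n^2}$ kernels of $\mathcal K(n,R)$. Draw $p$ independent copies of $\omega$. For a fixed grid kernel, Hoeffding's inequality shows that fewer than half of them are good with probability at most $e^{-0.18p}\le e^{-p/6}$.

Let $p$ be the least power of two exceeding $6n^2\log(1+R/\delta)$. By a union bound, there is a list of $p$ values of $\omega$ of which at least half are good for each grid kernel. The algorithm that picks $\omega$ uniformly from this list succeeds with probability at least $1/2$ on every $K\in\mathcal K(n,R)$. Finally, $\log(1+R/\delta)$ is bounded by a polynomial in $k$, so $\log_2p=2\log_2n+\mathcal O(\log k)$. □
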